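# A TIGHT BOUND FOR DELETING VERTICES FROM A $k$-VERTEX CONNECTED GRAPH

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $2\le\beta<k$. We prove that every $k$-vertex connected undirected graph on $n$ vertices has a set of $\Omega(\beta n/k^{1+1/\beta})$ vertices such that deleting any subset of it leaves a $(k-\beta)$-vertex connected graph. For all $k$ and $\beta$ this is best possible up to an absolute constant factor, and a randomized polynomial-time algorithm attains it in expectation. The case $\beta=2$ strengthens Mader's theorem on connectivity keeping sets to a bound that is linear in $n$, namely $\Omega(n/k^{3/2})$.

*Mathematics Subject Classification (2020):* Primary: 05C40. Secondary: 05C35, 05D40, 68R10, 68W20.

*Key words and phrases.* connectivity keeping set, $\ell$-critically $k$-connected graph, randomized algorithm, uncrossing, vertex connectivity.

## 1. INTRODUCTION

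Let $G=(V,E)$ be a finite simple undirected graph with $n$ vertices. A *separator* is a vertex set whose deletion disconnects $G$. The graph is *$k$-vertex connected*, or *$k$-connected*, if $n>k$ and every separator has at least $k$ vertices. Call $W\subseteq V$ *$m$-safe* if every separator has at least $m$ vertices outside $W$. When $n-|W|>m$, this means that $G$ stays $m$-connected whichever subset of $W$ is deleted.

We determine, up to an absolute constant factor, how large a safe set must exist. For all integers $2\le\beta<k$, every $k$-connected graph has a $(k-\beta)$-safe set with at least
$$c\,\frac{\beta\, n}{k^{1+1/\beta}}$$
vertices, where $c>0$ is an absolute constant (Theorem 3.3). There are arbitrarily large $k$-connected graphs in which no such set has more than $12\beta n/k^{1+1/\beta}$ vertices (Theorem 4.1). Our constant $c$ is very small, and we have not tried to improve it.

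Thus two units of connectivity pay for $\Omega(n/k^{3/2})$ vertices. For $\beta\ge\log_2 k$, a loss of $\beta$ units pays for $\Omega(\beta n/k)$ vertices, so a constant fraction of the connectivity pays for a constant fraction of the vertices. The hypothesis $\beta\ge2$ is needed. For even $k$, any two nonconsecutive vertices of the $(k/2)$th power of a long cycle lie in a common separator of size $k$, so a $(k-1)$-safe set has at most two vertices.

The question arises from the algorithm of Cheriyan, Vempala and Vetta [3] for minimum-cost $k$-connected spanning subgraphs. That algorithm needs three roots that lie in no common minimum separator. Mader [12] proved that they exist when $n\ge 6k^2$, and he conjectured that the correct threshold is $O(k^{3/2})$; see [11, 13], and [10] for further bounds. A $(k-2)$-safe set supplies such roots in bulk, since for every $j\ge0$, no $j+3$ of its vertices lie in a separator of size $k+j$. Mader [14] proved that every sufficiently large $k$-connected graph has any prescribed number of vertices whose deletion leaves a $(k-2)$-connected graph. For $k=3$, a linear number follows from results on spanning trees with many leaves [9]. We know of no earlier linear bound for general $k$. Censor-Hillel et al. [2] showed that keeping each vertex with constant probability preserves connectivity $\Omega(k)$, provided that $k$ is at least a large multiple of $\log n$. Our theorem needs no relation between $k$ and $n$, and it controls the loss additively.

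As a by-product, the theorem gives the threshold conjectured by Mader, so the guarantee of [3] holds once $n$ exceeds a constant times $k^{3/2}$. (This gives no new approximation ratio: Belgi and Nutov [1] have obtained a constant ratio for all $n$ and $k$.)

Our algorithm deletes random vertices as long as this is safe. Its analysis rests on two lemmas: (1) a random set creates few small sets with deficient neighbourhoods, and (2) in a long chain of minimum separators, a constant fraction of the vertices are expensive to cut through. If the algorithm gets stuck, then (1) forces many long chains, and (2) tells it where to start again. The random terminals in (1) follow Chuzhoy and Khanna [4], and the subsampling follows Clarkson and Shor [5]. The uncrossing tools are standard; see [7, 8, 12].

## 2. NOTATION AND PRELIMINARY RESULTS

Throughout, $\varepsilon=10^{-10}$. For $A\subseteq V$, let $N(A)$ be the set of vertices outside $A$ with a neighbour in $A$, and let $N[A]=A\cup N(A)$. A subscript indicates a graph other than $G$. A *separation* is a partition $(X,\Gamma,Y)$ of $V$ such that $X$ and $Y$ are nonempty and no edge joins them.

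### 2.1. Safe sets and fragments.

**Lemma 2.1.** *Let $n-|W|>m\ge1$. Then $W$ is $m$-safe if and only if $G-W$ is $m$-connected and every vertex of $W$ has at least $m$ neighbours outside $W$.*

*Proof.* A separator of $G-W$ together with $W$ is a separator of $G$, and so is $N(w)$ unless $w$ is adjacent to all other vertices. This gives one direction. Conversely, if $|\Gamma\setminus W|<m$, then $G-W-\Gamma$ is connected and each vertex of $W\setminus\Gamma$ has a neighbour in it. □

Let $W$ be $m$-safe and let $H=G-W$. A *fragment* of $H$ is a nonempty set $F\subseteq V(H)$ such that $|N_H(F)|=m$ and $F^*=V(H)\setminus N_H[F]$ is nonempty. Then $F^*$ is a fragment too, with $N_H(F^*)=N_H(F)$. A vertex is *critical* if it lies in $N_H(F)$ for some fragment $F$.

**Lemma 2.2.** *Let $F,F'$ be intersecting fragments with $N_H[F\cup F']\ne V(H)$. Then $F\cap F'$ and $F\cup F'$ are fragments, and*
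$$N_H(F\cap F')\cup N_H(F\cup F')=N_H(F)\cup N_H(F').$$

*Proof.* Each vertex contributes at most as much to $|N_H(F\cap F')|+|N_H(F\cup F')|$ as to $|N_H(F)|+|N_H(F')|=2m$. Both terms of the first sum are at least $m$, so equality holds for every vertex. □

### 2.2. Pockets of a random set.

For $Q\subseteq V$, a *$(Q,b)$-pocket* is a nonempty set $A$ with $|A|\le 4k/\varepsilon$ and $|N(A)\setminus Q|\le k-b$.

**Lemma 2.3.** *Let $G$ be $k$-connected, with $n\ge 20k/\varepsilon$ and $1\le b\le k$. Let $Q$ be obtained by $t\le n/4$ independent uniform draws from $V$. The expected number of vertices that lie in $(Q,b)$-pockets is at most*
$$n\left(\frac{450\,k\,t}{\varepsilon\, b\, n}\right)^{b}.$$

*Proof.* For a set $T$ of *terminals* and a vertex $u\notin T$, define
$$\lambda(u,T,Q)=\min\{\,|N(A)\setminus Q| \;:\; u\in A,\ N[A]\cap T=\emptyset\,\},$$
with value $\infty$ if there is no such $A$. Removing terminals cannot increase $\lambda$.

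Put $\sigma=\lfloor\varepsilon n/(20k)\rfloor\ge1$. For $0\le j\le b$ and $0\le r\le t$, let $\varphi_j(r)$ be the probability that $\lambda(u,T,Q)\le k-j$ when $\{u\},T,Q$ are uniformly random disjoint sets with $|T|=j\sigma$ and $|Q|=r$. We have $\varphi_0(r)=1$, and $k$-connectivity gives $\varphi_j(0)=0$ for $j\ge1$. We claim that
$$\varphi_j(r+1)\le\varphi_j(r)+\frac{82k}{\varepsilon n}\,\varphi_{j-1}(r)\qquad(1\le j\le b,\ r<t). \tag{1}$$

Choose disjoint $Q$ and $T^+$ at random, with $|Q|=r$ and $|T^+|=j\sigma+1$. Let $T^\circ$ consist of those $u\in T^+$ with $\lambda(u,T^+-u,Q)=k-j+1$. For $u\in T^\circ$, call the sets attaining this minimum *optimal for $u$*. By submodularity of $|N(\cdot)\setminus Q|$, their union $M_u$ is optimal for $u$. Let $C_u$ be the union of $N(A)\setminus Q$ over the optimal sets $A$. Adding a vertex $y$ to $Q$ lowers the value for $u$ precisely when $y\in C_u$. Since no value drops by more than one, and at least $n/2$ vertices lie outside $Q\cup T^+$,
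$$\varphi_j(r+1)-\varphi_j(r)\le\frac{2}{n\,|T^+|}\;\mathbb E\sum_{u\in T^\circ}|C_u|. \tag{2}$$

No vertex $y$ lies in $C_u\cap M_u$ for three terminals $u$. Otherwise, these terminals have optimal sets $A_1,A_2,A_3$ with $y\in (N(A_1)\setminus Q)\cap A_2\cap A_3$. Put $D_i=A_i\setminus\bigcup_{l\ne i}N[A_l]$. A vertex of $N(D_i)$ lies in $N[A_i]$ and in no $A_l$ with $l\neq i$. Consequently:

- a vertex in two or more of the sets $A_l$ lies in no $N(D_i)$;
- a vertex in $A_i$ alone can lie only in $N(D_i)$, and then it lies in $N(A_l)$ for some $l\ne i$;
- a vertex in none of the sets $A_l$ lies in $N(D_i)$ only if it lies in $N(A_i)$.

Hence $\sum_i|N(D_i)\setminus Q|\le\sum_i|N(A_i)\setminus Q|$, and $y$ makes the inequality strict. But $D_i\subseteq A_i$ still contains the $i$th terminal, which contradicts optimality.

Let $M=\bigcup_{u\in T^\circ}M_u\setminus(Q\cup T^+)$. Since $C_u\setminus M_u\subseteq N(M_u)\setminus Q$, we get
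$$\sum_{u\in T^\circ}|C_u|\le k|T^\circ|+2|M|.$$
Clearly $\mathbb E|T^\circ|\le|T^+|\,\varphi_{j-1}(r)$. To bound $|M|$, let $T'$ be a random subset of $T^+$ of size $(j-1)\sigma$. If $y\in M\cap M_u$ and $u\notin T'$, then $M_u$ shows that $\lambda(y,T',Q)\le k-j+1$. Therefore
$$\frac{\sigma+1}{|T^+|}\,\mathbb E|M|\le n\,\varphi_{j-1}(r).$$
So the right side of (2) is at most $\frac2n\bigl(k+\frac{2n}{\sigma+1}\bigr)\varphi_{j-1}(r)$, and (1) follows. By induction,
$$\varphi_b(t)\le\binom tb\left(\frac{82k}{\varepsilon n}\right)^b\le\left(\frac{225\,kt}{\varepsilon bn}\right)^b .$$

The event that $u$ lies in a $(Q,b)$-pocket is increasing in $Q$ and does not depend on whether $u\in Q$. For an upper bound we may thus take $Q$ to be a uniform $t$-subset of $V-u$. If $u$ lies in a pocket $A$, then $|N[A]\setminus Q|\le5k/\varepsilon$. A random set of $b\sigma$ terminals outside $Q+u$ avoids $N[A]$ with probability at least $(1-\frac1{2\sigma})^{b\sigma}\ge2^{-b}$. So a random vertex lies in a pocket with probability at most $2^b\varphi_b(t)$. □

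### 2.3. Tubes.

Let $G$ be $k$-connected, let $1\le m<k$, let $W$ be $m$-safe, and put $H=G-W$. A *tube* is a chain $F_0\subset\dots\subset F_t$ of fragments of $H$. Write $B_l=N_H(F_l)$. Fix a vertex set $Z\supseteq W\cup B_0\cup B_t$. The *body* of the tube is $P=F_t\setminus(F_0\cup Z)$. Note that $N(P)\subseteq Z$.

For $0\le l<t$, the $l$th *layer* is $F_{l+1}\setminus F_l$. Its *weight* is $|B_l\cap F_{l+1}|=|B_l\setminus B_{l+1}|$. Its *noise* is the sum of three numbers:

- the number of its vertices outside $B_l$;
- the number of edges joining it to $W$;
- the number of vertices of $Z$ that lie in exactly one of $B_l,B_{l+1}$.

**Lemma 2.4.** *Consider a tube of total weight $w_0\ge4000k$ and total noise $\mu_0$. One can find in polynomial time a set $U\subseteq P$ with*
$$w_0/2-4000\mu_0\le|U|\le2w_0$$
*such that every separation $(X,\Gamma,Y)$ of $G$ with $\Gamma\cap U\ne\emptyset$ satisfies one of the following:*

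(a) $3|\Gamma\cap P|+|\Gamma\cap Z|>k$;

(b) *$G$ has a separator $\Gamma'$ with $|\Gamma'|<|\Gamma|$ and $\Gamma\setminus P\subseteq\Gamma'$;*

(c) *$X\subseteq Z$ or $Y\subseteq Z$.*

*Proof.* Call a separation *thin* if (a) fails. For nonempty $A\subseteq P$, define the *excess* $e(A)=|N(A)|-k$. It is nonnegative, because $N(A)$ separates $A$ from $F_t^*$.

Suppose that a thin separation *splits* $A$, that is, both $X$ and $Y$ meet $A$. Put $g=|\Gamma\cap P|$ and $z=|\Gamma\cap Z\cap N(A)|$. Then
$$|N(A\cap X)|+|N(A\cap Y)|\le|N(A)|+2|\Gamma\cap A|+|\Gamma\cap N(A)|\le |N(A)|+2g+z.$$
Since $3g+z\le k$, this gives
$$e(A\cap X)+e(A\cap Y)\le e(A)-\max\{g,\ (k-z)/3\}. \tag{3}$$

*Windows.* A *window* consists of consecutive layers $i,\dots,j-1$. Let $w$ and $\mu$ be its total weight and noise. Its *width* is $d=k-|B_i\cap B_j|>0$, and its *interior* is $I=F_j\setminus(F_i\cup B_i\cup Z)$. Passing to a subwindow can only shrink the width and the interior. We need three facts.

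(W1) Each layer of the window has weight at most $d$, and $w-d-\mu\le|I|\le w+\mu$.

(W2) $|N(I)|\le k+d+\mu$ and $|N(I)\cap Z|\le k-d+\mu$.

(W3) Every $A\subseteq I$ spans at most $(2d+\mu)|A|$ edges.

For $i\le l\le j$, the set $B_l$ consists of $B_i\cap B_j$ and at most $d$ other vertices. Of the $w$ vertices counted by the weights, at most $d$ lie in $B_i$ and at most $\mu$ lie in $Z$. The layers have at most $\mu$ further vertices. This proves (W1).

Next, $N(I)\subseteq B_i\cup B_j\cup W\cup(Z\cap (F_j\setminus F_i))$, and each vertex of $N(I)\cap Z$ outside $B_i\cap B_j$ contributes to the noise. This proves (W2).

For (W3), direct each edge away from its end in the earlier layer, breaking ties arbitrarily. An out-neighbour of a vertex in layer $l$ lies in that layer, which has at most $d+\mu$ vertices, or in $B_{l+1}\setminus(B_i\cap B_j)$.

Call a window *clean* if $\mu\le w/8000$, and *long* if $w\ge4000d$. Start with the whole tube, which is long, and proceed recursively. A window that is not clean is discarded. A clean long window is divided into two windows, each with at least a third of its weight; (W1) allows this. A clean window that is not long is *final*.

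The discarded windows have total weight at most $8000\mu_0$. A final window has a long parent, so it satisfies
$$d\le 3w/4000,\qquad \mu<d/2. \tag{4}$$

*The set $U$.* Fix a final window, and start with the single *region* $I$. While some thin separation splits a region $A$, replace $A$ by the two regions $A\cap X$ and $A\cap Y$. By (W2) and (4), we have $e(I)<3d/2$, and $z\le k-d/2$ in each split. By (3), each split lowers the total excess by at least $d/6$, and also by at least the number of vertices lost. So we end with at most ten regions, having lost at most $3d/2$ vertices. Discard the regions with fewer than $w/25$ vertices.

For a remaining region $A$, let $\Lambda$ be the set of vertices of $N(A)$ with at most $w/50$ neighbours in $A$. All degrees are at least $k$. Hence, by (W3), the number of nonadjacent pairs in $A\times N(A)$ is at most
$$(e(A)+4d+2\mu)|A|\le \tfrac{13}{2}\,d\,|A|.$$
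Each vertex of $\Lambda$ is in at least $|A|/2$ such pairs, so $|\Lambda|\le13d$. Let $\Lambda_0$ be an inclusion-maximal minimizer of
$$f(\Lambda')=|N(\Lambda')\cap A|-|\Lambda'|\qquad(\Lambda'\subseteq\Lambda).$$
Since $f(\Lambda_0)\le f(\emptyset)=0$, we have $|N(\Lambda_0)\cap A|\le13d$. Put $A\setminus N(\Lambda_0)$ into $U$.

By (W1) and (4), this window contributes at most $2w$ vertices to $U$, and at least
$$w-\tfrac32d-\tfrac32d-\tfrac{10}{25}w-130d\ \ge\ w/2 .$$
Summing over the final windows gives the bounds on $|U|$. A thin separation that splits a region is found by minimum cuts between pairs of its vertices, with vertex capacities 3 on $P$, 1 on $Z$ and 0 elsewhere. The set $\Lambda_0$ is also found by a minimum cut.

*Thin separations through $U$.* Let $(X,\Gamma,Y)$ be thin and let $r\in\Gamma\cap U$. We claim that, after possibly exchanging $X$ and $Y$, there are sets $X_0\subseteq X$ and $\Gamma_0\subseteq\Gamma\cap P$ with
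$$|X_0|<|\Gamma_0|\quad\text{and}\quad N(\Gamma_0)\cap X\subseteq X_0. \tag{5}$$

Among the final window of $r$ and its ancestors, take the smallest one with $|\Gamma\cap I|\le w/50$. The whole tube qualifies, since $|\Gamma\cap P|\le k/3$.

First, suppose that this window is final. The region $A$ containing $r$ is not split, so we may assume $X\cap A=\emptyset$. A vertex of $X\cap N(A)$ then has all its neighbours in $A$ inside $\Gamma$, so it belongs to $\Lambda$. Put
$$X_0=(X\cap N(A))\setminus\Lambda_0,\qquad \Gamma_0=(\Gamma\cap A)\setminus N(\Lambda_0).$$
The inclusion in (5) holds. If $X_0=\emptyset$, the inequality holds because $r\in\Gamma_0$. Otherwise $f(\Lambda_0\cup X_0)>f(\Lambda_0)$. Thus $X_0$ has more than $|X_0|$ neighbours in $A\setminus N(\Lambda_0)$, and they all lie in $\Gamma_0$.

Now suppose that the window is not final. It is clean and long, and its minimality gives $|\Gamma\cap I|>w/150>9d+5\mu$. Since $e(I)\le d+\mu$, inequality (3) shows that $I$ is not split. We may assume $X\cap I=\emptyset$, and then more than half of $I$ lies in $Y$. By (W3), some $v\in Y\cap I$ has at most $8d+4\mu$ neighbours in $I$. Therefore
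$$k\le\deg(v)\le 8d+4\mu+|N(I)|-|X\cap N(I)|,$$
and so $|X\cap N(I)|\le9d+5\mu$. The sets $X_0=X\cap N(I)$ and $\Gamma_0=\Gamma\cap I$ satisfy (5). This proves the claim.

If $X_0\ne X$, then $(X\setminus X_0,\ (\Gamma\setminus\Gamma_0)\cup X_0,\ Y\cup\Gamma_0)$ is a separation, and (b) holds. If $X_0=X$, then $X\subseteq P\cup Z$ by construction. A vertex of $X\cap P$ would have degree at most
$$|X|+|\Gamma\cap P|+|\Gamma\cap Z|<2|\Gamma\cap P|+|\Gamma\cap Z|\le k,$$
which is impossible. Hence (c) holds. □

## 3. THE ALGORITHM AND ITS ANALYSIS

Put $\theta=\varepsilon^2/20000$ and $c=\varepsilon\theta/32$. The input is a $k$-connected graph $G$ and an integer $\beta$ with $2\le\beta<k$. Let $x=k^{1/\beta}$. If $n\le kx/c$, we output any $\beta$ vertices. Otherwise, we replace $G$ by a $k$-connected spanning subgraph with at most $kn$ edges [15]; a safe set of this subgraph is safe in the original graph. Define
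$$R=1+\Bigl\lfloor\frac{\beta}{4x}\Bigr\rfloor,\qquad b=\beta-2(R-1),\qquad s=\Bigl\lfloor\frac{\theta\beta n}{Rkx}\Bigr\rfloor .$$
Then $b\ge\max\{2,\beta/2\}$, $\ 1\le s\le4\theta n/k$, and $Rs\le\theta n$. Put $m_0=k$ and $m_i=k-b-2(i-1)$ for $1\le i\le R$. Thus $m_i\le m_{i-1}-2$ and $m_R=k-\beta$.

A vertex $v\notin W$ is *free* for an $m$-safe set $W$ if $W+v$ is $m$-safe.

The algorithm has $R$ rounds of $s$ steps each, and it starts with $D=\emptyset$. At the start of round $i$, the set $D$ is $m_{i-1}$-safe. So $G_i=G-D$ is $m_{i-1}$-connected, and it has $n_i\ge n/2$ vertices. The round starts with $W=\emptyset$. Each step draws a uniformly random $v\in V$. It *accepts* $v$, adding it to $W$, if $v\notin D\cup W$ and $D\cup W+v$ is $m_i$-safe in $G$. By Lemma 2.1, $W$ is always $m_i$-safe in $G_i$.

A round may *restart* once. This happens before the first step at which fewer than $\varepsilon n_i$ vertices are free for $W$ in $G_i$. We then compute sets $U_1,\dots,U_p$ by the construction in Lemma 3.1 below, set $W$ aside, and reset $W=\emptyset$. In the remaining steps, an accepted vertex must also lie in a set $U_j$ that $W$ does not yet meet.

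At the end of the round, we add to $D$ the larger of $W$ and the set that was set aside, if there is one. After round $R$ we output $D$.

In a $k$-connected graph $G$ of order $n$, call an $m$-safe set $W$ *sparse* if $\sum_{w\in W}\deg(w)\le\varepsilon n$ and $G-W$ has at most $\varepsilon n/k$ pairwise disjoint fragments. In particular, $|W|\le\varepsilon n/k$. In round $i$, this definition and the next lemma are applied with $G_i,n_i,m_{i-1},m_i$ in place of $G,n,k,m$. The algorithm never tests sparseness. It runs the construction in any case, and only the guarantee depends on sparseness.

**Lemma 3.1.** *Let $G$ be $k$-connected, with $n\ge k/\varepsilon$ and $1\le m\le k-2$. Suppose that $W$ is a sparse $m$-safe set with fewer than $\varepsilon n$ free vertices. Then one can find in polynomial time disjoint vertex sets $U_1,\dots,U_p$ with the following property. If $W'\subseteq\bigcup_jU_j$ is a sparse $m$-safe set with at most one vertex in each $U_j$, then the sets $U_j$ that avoid $W'$ contain at least $n/20$ vertices that are free for $W'$.*

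*Proof.* Let $H=G-W$. By Lemma 2.1, a vertex of $H$ that is not free is critical or has a neighbour in $W$. So at most $2\varepsilon n$ vertices of $H$ are not critical.

*A laminar family.* We first find a family $\mathcal F$ of fragments, closed under intersection and union of intersecting members, and a set $V_0$ of at least $n/5-2\varepsilon n$ vertices, such that

- each $v\in V_0$ lies in $N_H(F)$ for some $F\in\mathcal F$, and
- every critical vertex that belongs to a member of $\mathcal F$ is in $V_0$.

Suppose that no fragment has size in $[n/5,n/2]$. Let $\mathcal F$ consist of the fragments of size less than $n/5$, and let $V_0$ be the set of critical vertices. Closure follows from Lemma 2.2, and the smaller of $F,F^*$ is always in $\mathcal F$.

Otherwise, let $M$ be a fragment with $n/5\le|M|\le n/2$. Let $\mathcal F$ consist of the fragments contained in $N_H[M]$, and let $V_0$ be the set of critical vertices in $N_H[M]$. Closure again follows from Lemma 2.2, and $M$ itself serves the vertices of $N_H(M)$. Let $v\in M\cap N_H(F)$ for a fragment $F$. Both $M$ and $M^*$ have more than $m$ vertices, so both meet $F\cup F^*$. After possibly exchanging $F$ and $F^*$, one of two cases occurs. In the first, $F$ meets $M$ and $F^*$ meets $M^*$. Then Lemma 2.2 gives $F\cap M\in\mathcal F$ and $v\in N_H(F\cap M)$. In the second, $F\subseteq N_H(M)$, and so $F\in\mathcal F$.

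Two sets *cross* if they intersect and neither contains the other. We build a laminar family $\mathcal L\subseteq\mathcal F$ by treating the vertices $v\in V_0$ in turn. Take $F\in\mathcal F$ with $v\in N_H(F)$. While $F$ crosses some $F'\in\mathcal L$, replace $F$ by one of $F\cap F'$, $F\cup F'$ that has $v$ as a neighbour; Lemma 2.2 provides one. Since $\mathcal L$ is laminar, any member that crosses the new set also crossed the old one. Moreover, $F'$ does not cross the new set. So the loop ends, and we add $F$ to $\mathcal L$.

This takes polynomial time. We find a fragment for each critical vertex by minimum cuts, and we proceed as in the first case until a fragment $M$ of intermediate size appears.

*The tubes.* Since $W$ is sparse, the forest of $\mathcal L$ has at most $\varepsilon n/k$ leaves. So $\mathcal L$ can be partitioned into at most $2\varepsilon n/k$ chains in which each member, except the first, has its predecessor as its only child. The layers of these chains are pairwise disjoint.

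At most $2\varepsilon n$ vertices are neighbours in $H$ of the last member of some chain. Every other vertex of $V_0$ is a neighbour of a member of some chain and lies inside a later member, so it is counted in the weight of a layer. Hence the total weight is at least $n/5-4\varepsilon n$. Also, at most $4\varepsilon n$ vertices of the layers are not counted in the weights, since such a vertex is not critical or is one of the $2\varepsilon n$ exceptions.

Let $K=10^7$. Cut each chain into tubes with weight in $[Kk,(K+1)k)$, discarding a remainder of weight less than $Kk$. This gives $p\le n/(Kk)$ tubes, of total weight at least
$$n/5-4\varepsilon n-2K\varepsilon n\ge0.19\,n.$$
Let $Z$ consist of $W$ and the sets $B_0,B_t$ of all these tubes. Then $|Z\setminus W|\le2n/K$. The bodies $P_1,\dots,P_p$ and the set $Z$ are pairwise disjoint.

The first two terms of the noise sum to at most $5\varepsilon n$. For the third, a vertex lies in $B_l\setminus B_{l+1}$ for at most one layer overall. A vertex of $B_{l+1}\setminus B_l$ either lies in some later $B_{l'}\setminus B_{l'+1}$ of the same tube, or belongs to its last set $B_t$. So the third term sums to at most $2|Z\setminus W|+pk\le5n/K$, and the total noise is at most $6n/K$.

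Lemma 2.4 now gives sets $U_j\subseteq P_j$ with
$$|U_j|\le2(K+1)k,\qquad \sum_j|U_j|\ge0.095\,n-24000\,n/K\ge0.09\,n .$$

*Free vertices.* Let $W'$ be as in the statement. The sets $U_j$ that meet $W'$ contain at most $2(K+1)\varepsilon n<0.003\,n$ vertices. It suffices to show that at most $\varepsilon n$ vertices of the other sets are not free.

Let $v$ be such a vertex, and put $W''=W'+v$. Choose a separation $(X,\Gamma,Y)$ of $G$ that minimizes $|\Gamma\setminus W''|$ and, subject to this, $|\Gamma|$. Then $|\Gamma\setminus W''|<m\le k-2$. So $\Gamma$ contains three vertices of $W''$, say in $U_1,U_2,U_3$. Apply Lemma 2.4 to these three tubes.

Outcome (b) is impossible. Indeed, $\Gamma'$ would lose at most one vertex of $\Gamma\cap W''$, which gives $|\Gamma'\setminus W''|\le|\Gamma\setminus W''|$ and $|\Gamma'|<|\Gamma|$. If (a) held for all three tubes, then averaging the three inequalities would give
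$$|\Gamma\setminus W''|\ \ge\ |\Gamma\cap Z|+\sum_{j=1}^3\bigl(|\Gamma\cap P_j|-1\bigr)\ \ge\ k-2,$$
a contradiction. Thus (c) holds, and we may assume $X\subseteq Z$.

Since $W'$ is $m$-safe and $N(X)\subseteq\Gamma$ is a separator, we have $v\in N(X)$ and $|N(X)\setminus W'|=m$. The set $Z$ avoids $W'$ and has fewer than $n/10$ vertices, so $X$ is a fragment of $G-W'$. By Lemma 2.2, the maximal fragments of $G-W'$ inside $Z$ are pairwise disjoint. There are at most $\varepsilon n/k$ of them, because $W'$ is sparse. As $v\notin Z$, it is one of the $m$ neighbours in $G-W'$ of one of these fragments. So there are at most $\varepsilon n$ such vertices $v$. □

**Lemma 3.2.** *Every step of the algorithm accepts its vertex with probability at least $\varepsilon/8$.*

*Proof.* Fix a step of round $i$, and let $Q$ be the set of all vertices drawn earlier, in any round. Call the history *good* if

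(i) at most $\varepsilon n/(4k)$ vertices lie in $(Q,b)$-pockets of $G$, and

(ii) the degrees of the vertices drawn so far in round $i$ sum to at most $\varepsilon n/2$.

We have $\beta-b\le\beta/(2x)\le b/x$ and $x^{1/x}\le2$, so $k=x^\beta\le(2x)^b$. There are at most $Rs\le 2\theta bn/(kx)$ draws. By Lemma 2.3, the expected number of vertices in pockets is at most
$$n\Bigl(\frac{900\,\theta}{\varepsilon x}\Bigr)^b\le\frac nk\Bigl(\frac{1800\,\theta}{\varepsilon}\Bigr)^b\le\frac{\varepsilon^2n}{100k}.$$
The expected sum in (ii) is at most $2ks\le8\theta n$. By Markov's inequality, the history is good with probability at least $1/2$.

Suppose that it is good, and let $W$ be any set held so far in round $i$. Since $D\cup W\subseteq Q$ and $m_i\le k-b$, every fragment of $G_i-W$ with at most $4k/\varepsilon$ vertices is a $(Q,b)$-pocket. There are at most $\varepsilon n/(4k)$ disjoint larger fragments. So $G_i-W$ has at most $\varepsilon n/(2k)\le\varepsilon n_i/m_{i-1}$ disjoint fragments. Together with (ii), this shows that $W$ is sparse in $G_i$.

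If the round has not restarted, at least $\varepsilon n_i$ vertices are free in $G_i$ for the current set $W$. If it has, Lemma 3.1 gives at least $n_i/20$ free vertices that meet the additional requirement. In both cases we have at least $\varepsilon n/2$ candidates.

By Lemma 2.1, a candidate is rejected only if it is adjacent to some $u\in D$ that has exactly $m_i$ neighbours outside $D\cup W$. Then $\{u\}$ is a pocket, so by (i) at most $\varepsilon n/4$ candidates are rejected. Given a good history, the step therefore accepts with probability at least $\varepsilon/4$. □

**Theorem 3.3.** *Let $2\le\beta<k$ be integers, and let $G$ be a $k$-connected graph of order $n$. Then $G$ has a set of at least $c\beta n/k^{1+1/\beta}$ vertices such that deleting any subset of it leaves a $(k-\beta)$-connected graph. The algorithm runs in polynomial time and always returns a set with this deletion property. The expected size of that set is at least $c\beta n/k^{1+1/\beta}$.*

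*Proof.* If $n\le kx/c$, any $\beta$ vertices will do. Otherwise, the output $D$ is $(k-\beta)$-safe by construction, and $n-|D|\ge n/2>k$. Each round adds to $D$ at least half as many vertices as it has accepting steps. By Lemma 3.2,
$$\mathbb E|D|\ \ge\ \frac{\varepsilon}{16}\,Rs\ \ge\ \frac{\varepsilon\theta\beta n}{32\,kx}\ =\ \frac{c\,\beta n}{k^{1+1/\beta}} .$$
There are at most $n$ steps and at most $R$ restarts. Safety of a set is tested by finding a minimum separator with capacity 0 on that set and capacity 1 elsewhere. □

A graph of vertex connectivity $k$ is *$\ell$-critical* if deleting any $j\le\ell$ vertices lowers its connectivity by $j$.

**Corollary 3.4.** *Let $k\ge3$.*

(i) *Every $k$-connected graph with at least $t\,k^{3/2}/(2c)$ vertices has $t$ vertices whose deletion leaves a $(k-2)$-connected graph.*

(ii) *For $3\le\ell\le k$, an $\ell$-critical graph of connectivity $k$ has at most $k^{1+1/(\ell-1)}/c$ vertices.*

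*Proof.* For (i), take $\beta=2$. For (ii), take $\beta=\ell-1$, and note that the set given by Theorem 3.3 cannot have more than $\beta$ vertices. □

## 4. A MATCHING UPPER BOUND

Projective spaces are a standard source of examples for critical graphs. They also give Alon's lower bound for frugal colourings (see [6]), in which the same function $k^{1+1/\beta}/\beta$ appears. We adapt this idea.

**Theorem 4.1.** *For all integers $2\le\beta<k$, there are $k$-connected graphs of arbitrarily large order $n$ in which every $(k-\beta)$-safe set has at most $12\beta n/k^{1+1/\beta}$ vertices.*

*Proof.* Let $W$ be $(k-\beta)$-safe and let $x=k^{1/\beta}$. We use only that a vertex of degree $k+j<n-1$ has at most $\beta+j$ neighbours in $W$. If $x<4$, any large $k$-regular $k$-connected graph will do, since counting edges gives $|W|\le\beta n/k$.

Let $x\ge4$, and choose a prime $q\in(x/4,x/2]$. In the projective space of dimension $\beta+1$ over $\mathbb F_q$, a hyperplane has $k_0=1+q+\dots+q^\beta\le k$ points. There are $qk_0+1$ points and as many hyperplanes. The point–hyperplane incidence graph is $k_0$-regular, connected and edge-transitive. The connectivity of a connected edge-transitive graph equals its minimum degree [16], so this graph is $k_0$-connected.

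Put $h=\lfloor k/k_0\rfloor$. Replace each vertex by $h$ independent copies, and each edge by a complete bipartite graph. The resulting *block* is $hk_0$-regular and $hk_0$-connected. Since $hk_0\ge k/2$, it has more than $qk>xk/4$ vertices. Fix a point $o$, and call the $hk_0$ copies of hyperplanes through $o$ *special*.

Take $t\ge k$ disjoint blocks and one clique of order $hk_0$. Join the special vertices of each block to the clique by a perfect matching. Finally, add $k-hk_0$ vertices adjacent to all others. This graph is $k$-connected. Indeed, if a set of fewer than $k$ vertices contains all the universal vertices, then after its deletion each block is connected and still has an edge to the clique. The special vertices have degree $k+1$, and the other vertices of the blocks have degree $k$.

Fix a block. Any $\beta+1$ hyperplanes share a point, so $W$ contains at most $\beta$ copies of hyperplanes. Consider the points that have a copy in $W$. If they spanned the space together with $o$, then $\beta+1$ of them would lie on a hyperplane that avoids $o$, which is impossible. So they all lie on one hyperplane, and $W$ contains at most $\beta+1$ copies of points. Therefore
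$$|W|\le(2\beta+1)t+k\le3\beta t\le\frac{12\,\beta n}{kx}.\qquad\square$$

A set with the deletion property of Theorem 3.3 is $(k-\beta)$-safe, so the two theorems match up to an absolute constant factor. The examples use only degree constraints. In the worst case, then, preserving vertex connectivity costs only a constant factor more than leaving every vertex $k-\beta$ neighbours.
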